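\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\PP{\mathcal{P}}
\newcommand\HH{\mathcal{H}}
\newcommand\KK{\mathcal{K}}
\newcommand\WW{\mathcal{W}}
\newcommand\NP{\mathsf{NP}}
\newcommand\Poly{\mathsf{P}}
\newcommand\Ppoly{\mathsf{P/poly}}
\newcommand\PH{\mathsf{PH}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\stab}{STAB}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\title{Lower bounds for linear programs that compute minimizers in polyhedral convex set optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
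\noindent L\"ohne's existence theorem for polyhedral convex set optimization rests on a single linear program. It takes a point of the upper image as a parameter and returns a minimizer whose value contains this point. The program has one copy of the image variable for each of the $m$ inequalities of the graph, and $m$ can be exponential in the length $r$ of a description of the graph as a projection. We ask how far the program can be shortened if every optimal solution is still to yield a minimizer. Our lower bounds are worst-case bounds and hold for bounded problems with two objectives.

Programs that access a decision only through points of its value need $(m-2)/4$ copies in terms of $m$, and $2^{\Omega(r)}$ copies in terms of $r$. Linear programs that do not distinguish between decisions with equal values need $2^{\Omega(r/\log r)}$ inequalities. These bounds are unconditional. For rational data and linear programs of arbitrary form with the parameter in the right-hand side, polynomial encoding length is achievable for all solvable problems if and only if $\NP\subseteq\Ppoly$.
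\end{abstract}

\section{Introduction}

Let $F:\R^n\rightrightarrows\R^q$ be a set-valued mapping whose graph $\gr F$ is a convex polyhedron, let $C\subseteq\R^q$ be a polyhedral convex cone, and put $F_C(x):=F(x)+C$. In the \emph{polyhedral convex set optimization problem}
\begin{equation}\label{eq:p}\tag{P}
 \min F_C(x)\quad\text{s.t.}\quad x\in\R^n,
\end{equation}
larger sets are better. A point $\bar x$ with $F(\bar x)\neq\emptyset$ is a \emph{minimizer} if no $x$ satisfies $F_C(x)\supsetneq F_C(\bar x)$. The \emph{upper image} is $\PP:=\bigcup_x F_C(x)$, and \eqref{eq:p} is \emph{bounded} if $\PP$ lies in a translate of $C$. A solution in the sense of L\"ohne \cite{Loe} consists of finitely many minimizers and minimizing directions whose values generate $\PP$. We call \eqref{eq:p} \emph{solvable} if it has one. Feasible bounded problems are solvable \cite{LoeSch}.

An \emph{H-representation} of $\gr F_C$ is a system of $m$ inequalities with
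$$ y\in F_C(x)\iff Ax+By\geq b. $$
With $B_i$ denoting the rows of $B$, the existence theory of \cite{Loe} is built on the linear program
\begin{equation}\label{eq:lp}\tag{LP($\bar y$)}
 \min \sum_{i=1}^m B_iy^i\quad\text{s.t.}\quad \bar y,y^1,\dots,y^m\in F_C(x)
\end{equation}
in the variables $x,y^1,\dots,y^m$. Let us say that an optimization problem whose variables include $x$ \emph{works at} $\bar y\in\PP$ if it has an optimal solution and the $x$-part of every optimal solution is a minimizer of \eqref{eq:p} with $\bar y\in F_C(x)$. The result we start from is the following \cite[Propositions 2.3 and 3.2, Theorem 3.3]{Loe}:
\begin{equation}\label{eq:loe}
 \text{If \eqref{eq:p} is solvable, then \eqref{eq:lp} works at every $\bar y\in\PP$.}
\end{equation}

In applications the graph comes as a projection, or \emph{P-representation},
$$ y\in F_C(x)\iff \exists z:\ M_xx+M_yy+M_zz\geq c. $$
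We define its \emph{length} $r$ as the number of inequalities plus $n+q$. Projecting does not increase the number of faces. So there is an H-representation with $m=2^{O(r)}$, and \eqref{eq:lp} then has $2^{O(r)}$ inequalities. For this reason the program is dismissed as a practical method in \cite[Section 2]{Loe} and \cite[Section 1]{LoeMethod}. This leaves open whether a better chosen program could be short. We answer the question for three classes of programs.

\begin{enumerate}[(a)]
\item Suppose that $x$ enters only through constraints $\bar y,y^i\in F_C(x)$, while the objective is an arbitrary function of the $y^i$. Then the $m$ copies in \eqref{eq:lp} are optimal up to a constant factor, and the worst-case number of copies is $2^{\Theta(r)}$. This holds for $n=q=2$ (Theorem \ref{thm:sample}).
\item Suppose only that the program is linear and that optimality of $x$ depends on $x$ through the set $F_C(x)$ alone. Then $2^{\Omega(r/\log r)}$ inequalities can be necessary for $q=2$ (Theorem \ref{thm:value}).
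\item For rational data, arbitrary linear programs with $\bar y$ in the right-hand side can always be given polynomial encoding length if and only if $\NP\subseteq\Ppoly$. Necessity holds for $n=3$ and $q=2$ (Theorem \ref{thm:general}).
\end{enumerate}
By (c), an unconditional superpolynomial bound for programs of arbitrary form would prove $\Poly\neq\NP$.

The methods in \cite{LoeSch,LoeMethod} compute a minimizer by a sequence of linear programs, and \cite{LoeMethod} bounds the number of iterations by $m$. We are not aware of an earlier lower bound on the size of a program that yields minimizers. Inclusion tests for projected polytopes are known to be $\mathsf{coNP}$-complete when the dimension is part of the input \cite{FreOrl,Kel}. Our constructions use several known ideas. The polygons of Section \ref{sec:sample} are built by reflections as in \cite{BenNem,KaiPas}, and encodings of binary vectors in one or two coordinates occur in \cite{Mat,SugCar}. Result (b) relies on a lower bound of G\"o\"os, Jain and Watson \cite{GooJaiWat}. The reduction for (c) follows Selman's argument on selective sets \cite{Sel}. The sufficiency part of (c) uses a simulation of Boolean circuits by linear programs, whose antecedents are given before Proposition \ref{prop:sim}.

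\section{The case of sampling programs}\label{sec:sample}

We first treat programs of the same shape as \eqref{eq:lp}. A \emph{sampling program with $\kappa$ copies} is a problem
$$ \min \psi(y^1,\dots,y^\kappa)\quad\text{s.t.}\quad \bar y,y^1,\dots,y^\kappa\in F_C(x), $$
where $\psi:\R^{\kappa q}\to\R\cup\{+\infty\}$ is any function. It may depend on $\bar y$.

All instances constructed in this article have $q=2$ and $C=\R^2_+$, and all use the following polygon. For $z\in\{0,1\}^k$ let
$$ t_0:=0,\qquad t_j:=(2z_j-1)\frac{3+t_{j-1}}4\quad(j=1,\dots,k),\qquad t(z):=t_k. $$
All $t_j$ lie in $(-1,1)$, and $t_j$ determines both $z_j$ and $t_{j-1}$. Hence the $2^k$ numbers $t(z)$ are distinct. The vectors
$$ v(t):=(t^2-4t,\;t^2+4t)^T,\qquad w(t):=(2+t,\;2-t)^T $$
satisfy $w(t)^Tv(t')=4(t'-t)^2-4t^2$. We write $v_z:=v(t(z))$ and $w_z:=w(t(z))$, and set
$$ K_k:=\conv\{v_z\mid z\in\{0,1\}^k\},\qquad Q_k:=K_k+C. $$
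Both entries of $w_z$ are positive, so $v_z$ is the only point of $Q_k$ that minimizes $w_z^Ty$. Thus $Q_k$ has $2^k$ vertices and $2^k+1$ edges, and
\begin{equation}\label{eq:vertex}
 y\in K_k,\quad v_z\in y+C\quad\Longrightarrow\quad y=v_z.
\end{equation}
Let $\Gamma_k$ be the set of all $(z,y)\in[0,1]^k\times\R^2$ for which there are numbers $\tau_j,\rho_j$ with $\tau_0=\rho_0=0$, $y=(\rho_k-4\tau_k,\rho_k+4\tau_k)^T$ and
\begin{equation}\label{eq:gamma}
 \Bigl|\tau_j-z_j+\frac12\Bigr|\leq\frac{1+\tau_{j-1}}4,\qquad
 \rho_j=\frac{9+6\tau_{j-1}+\rho_{j-1}}{16}\qquad(j=1,\dots,k).
\end{equation}
This description has $O(k)$ inequalities.

\begin{prop}\label{prop:gadget}
The projection of $\Gamma_k$ onto the $y$-space is $K_k$. For $z\in\{0,1\}^k$ and $z'\in\R^k$, we have $(z',v_z)\in\Gamma_k$ if and only if $z'=z$.
\end{prop}
\begin{proof}
The choice $\tau_j=t_j$, $\rho_j=t_j^2$ shows that $(z,v_z)\in\Gamma_k$. Hence the projection contains $K_k$.

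Let $K'_j$ be the convex hull of the $2^j$ points $(t_j,t_j^2)$. The injective affine maps
$$ \alpha_\pm(\tau,\rho):=\Bigl(\pm\frac{3+\tau}4,\ \frac{9+6\tau+\rho}{16}\Bigr) $$
send $K'_{j-1}$ into $K'_j$. Consider a solution of \eqref{eq:gamma} with $z'\in[0,1]^k$ in place of $z$. We have $|\tau_j|\leq(3+\tau_{j-1})/4$. The upper endpoint of this range requires $z'_j=1$, and the lower one requires $z'_j=0$. So $(\tau_j,\rho_j)$ lies on the segment between the two points $\alpha_\pm(\tau_{j-1},\rho_{j-1})$. By induction, $(\tau_j,\rho_j)\in K'_j$ for all $j$. In particular, $y\in K_k$.

If $y=v_z$, then $(\tau_k,\rho_k)=(t_k,t_k^2)$ is an extreme point of $K'_k$ and hence an endpoint of the last segment. The sign of $t_k$ tells which endpoint it is. This gives $z'_k=z_k$ and, by injectivity, $(\tau_{k-1},\rho_{k-1})=(t_{k-1},t_{k-1}^2)$. Repeating the argument yields $z'=z$.
\end{proof}

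\begin{thm}\label{thm:sample}
For every $k\geq1$ there is a feasible bounded problem with $n=q=2$ and $C=\R^2_+$ that has the following properties.
\begin{enumerate}[(i)]
\item The graph of $F_C$ has an H-representation with $m=2^{k+1}+2$ inequalities and a P-representation of length $O(k)$.
\item A sampling program that works at some $\bar y\in\PP$ has at least $2^{k-1}=(m-2)/4$ copies.
\end{enumerate}
\end{thm}
\begin{proof}
Write $Q:=Q_k=\{y\mid B'y\geq b'\}$, with one row for each edge, and define
$$ F(x):=\{y\in Q\mid x+y\in 2Q\}. $$
Then $F_C=F$, and the graph is given by $B'y\geq b'$ and $B'x+B'y\geq2b'$. Two copies of $\Gamma_k$ provide the P-representation. This proves (i).

The minimum of $B'_iy$ over $Q$ is $b'_i$. Hence $F(x)=Q$ if and only if $B'x\geq b'$. All values are subsets of $Q$. Therefore $\PP=Q$, the problem is bounded, and the set of minimizers is $Q$ as well.

Let $(x,y^1,\dots,y^\kappa)$ be an optimal solution of a sampling program and put $y^0:=\bar y$. Each $y^j$ belongs to $Q$ and lies on at most two edges. If $\kappa<2^{k-1}$, then $2(\kappa+1)<2^k+1$. So some edge, say the $i$-th, contains none of these points, that is, $B'_iy^j>b'_i$ for all $j$. Choose $x^0$ in the relative interior of this edge and let $x':=x^0-\varepsilon (B'_i)^T$. For small $\varepsilon>0$, the point $x'$ violates the $i$-th inequality of $Q$ and no other, and $B'_i(x'+y^j)\geq2b'_i$ holds for all $j$. Hence all $y^j$ belong to $F(x')$, and $(x',y^1,\dots,y^\kappa)$ is optimal too. But $x'\notin Q$ is not a minimizer.
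\end{proof}

Together with \eqref{eq:loe}, this shows that the worst-case number of copies is $\Theta(m)$ in terms of $m$ and $2^{\Theta(r)}$ in terms of $r$.

\section{The case of value-based programs}\label{sec:value}

In the instance of Theorem \ref{thm:sample}, the set of minimizers has a short description as a projection. A program that is not confined to sampling can exploit this. We now show that in general such freedom does not help, as long as the program respects the values of $F_C$.

We call a program \emph{value-based} if, whenever $x$ is the $x$-part of an optimal solution, so is every $x'$ with $F_C(x')=F_C(x)$. Sampling programs are value-based. So is every exact formulation, with any auxiliary variables, of a scalarization
$$ \min\varphi(F_C(x))\quad\text{s.t.}\quad\bar y\in F_C(x) $$
by a set function $\varphi$.

Let $G$ be a graph with nodes $1,\dots,k$ and edge set $E(G)$. Let $\stab(G)$ be the convex hull of the incidence vectors of its independent sets, and let
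$$ X_G:=\{x\in\R^k_+\mid x^Tz\leq1\text{ for all }z\in\stab(G)\}\subseteq[0,1]^k. $$
The \emph{extension complexity} $\xc(Y)$ of a polytope $Y$ is the least number of inequalities in a linear system whose solution set projects onto $Y$. Equations are not counted.

\begin{prop}\label{prop:graph}
There is a feasible bounded problem with $n=k$, $q=2$, $C=\R^2_+$ and a P-representation of length $O(k+|E(G)|)$ whose set of minimizers is $X_G$. All its minimizers have the same value $F_C(x)$.
\end{prop}
\begin{proof}
For $x\in[0,1]^k$, let $F(x)$ consist of all $y$ for which there is $z$ with $(z,y)\in\Gamma_k$ and
\begin{equation}\label{eq:stab}
 \sum_{i=1}^k\max\{0,x_i+z_i-1\}\leq 1+k\sum_{ij\in E(G)}\min\{z_i,z_j\}.
\end{equation}
For other $x$ let $F(x):=\emptyset$. The left-hand side is convex and the right-hand side is concave. One auxiliary variable for each maximum and each minimum gives a P-representation of the stated length.

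By Proposition \ref{prop:gadget} and \eqref{eq:vertex}, we have $F_C(x)\subseteq Q_k$, and for $x\in[0,1]^k$ the vertex $v_z$ belongs to $F_C(x)$ if and only if \eqref{eq:stab} holds for the binary vector $z$. For such $z$ the left-hand side equals $x^Tz\leq k$. The right-hand side is $1$ if $z$ is independent and exceeds $k$ otherwise. Thus $F_C(x)=Q_k$ if and only if $x\in X_G$. Since $0\in X_G$, these points are exactly the minimizers.
\end{proof}

\begin{thm}\label{thm:value}
For infinitely many $r$ there is a feasible bounded problem with $q=2$, $C=\R^2_+$ and a P-representation of length $r$ such that every value-based linear program that works at some $\bar y\in\PP$ has $2^{\Omega(r/\log r)}$ inequalities. The program may have real coefficients that depend arbitrarily on $\bar y$.
\end{thm}
\begin{proof}
Take the problem of Proposition \ref{prop:graph} and a value-based linear program with $N$ inequalities that works at $\bar y$. The $x$-parts of its optimal solutions form a nonempty subset of $X_G$. All points of $X_G$ have the same value, so this subset is $X_G$. We eliminate equations by treating the corresponding dual variables below as free, and we bound the objective by its optimal value. This gives a system
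$$ X_G=\{x\mid\exists\xi:\ N_xx+N_\xi\xi\geq N_0\} $$
with $N+1$ inequalities. Anti-blocking duality \cite[Section 9.3]{Sch} states that $\stab(G)=\{z\geq0\mid \max_{x\in X_G}z^Tx\leq1\}$. As in \cite{Mar}, linear programming duality turns this into
$$ \stab(G)=\{z\geq0\mid\exists\mu\geq0:\ N_x^T\mu=-z,\ N_\xi^T\mu=0,\ -N_0^T\mu\leq1\}. $$
Hence $N\geq\xc(\stab(G))-k-2$.

By \cite[Theorem 1 and the subsequent remark]{GooJaiWat}, there is a family of graphs of bounded degree with $\xc(\stab(G))\geq2^{\Omega(k/\log k)}$. For these graphs $r=\Theta(k)$.
\end{proof}

Since \eqref{eq:lp} is value-based and has $2^{O(r)}$ inequalities, the exponent is optimal up to the factor $\log r$.

\section{The general case}

In the instances above, one fixed minimizer serves all $\bar y$, and a program could simply store it. We now allow this and any other device. We consider linear programs
\begin{equation}\label{eq:q}\tag{Q($\bar y$)}
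 \min c_x^Tx+c_\xi^T\xi\quad\text{s.t.}\quad N_xx+N_\xi\xi\geq N_0+N_y\bar y
\end{equation}
with rational data that depend on the problem but not on $\bar y$. The program \eqref{eq:lp} has this form when $A$, $B$ and $b$ are rational.

For the lower bound we use instances in which a vertex of $\PP$ selects a binary vector $u$. Let $D:=\operatorname{diag}(1,9)$ and $z^\circ:=(1,\dots,1,0)\in\{0,1\}^k$. Let $R\subseteq[0,1]\times\R^\ell\times\R^k$ be a convex polyhedron that contains $(s,u,z^\circ)$ for all $s\in[0,1]$ and $u\in\{0,1\}^\ell$. For $x=(a,s)\in\R^2\times\R$ define
\begin{equation}\label{eq:address}
 F(a,s):=\{a+Dy\mid\exists u,z:\ (u,a)\in\Gamma_\ell,\ (z,y)\in\Gamma_k,\ (s,u,z)\in R\}.
\end{equation}
The graph of $F$ is a nonempty polytope, so the problem is feasible and bounded.

\begin{prop}\label{prop:address}
Let $u\in\{0,1\}^\ell$ and $\bar y_u:=v_u+Dv_{z^\circ}$.
\begin{enumerate}[(i)]
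\item We have $F_C(v_u,s)\subseteq v_u+DQ_k$. For $z\in\{0,1\}^k$, the vertex $v_u+Dv_z$ belongs to $F_C(v_u,s)$ if and only if $(s,u,z)\in R$.
\item The point $\bar y_u$ is a vertex of $\PP$, and $\bar y_u\in F_C(a,s)$ if and only if $a=v_u$ and $s\in[0,1]$.
\end{enumerate}
\end{prop}
\begin{proof}
Statement (i) follows from Proposition \ref{prop:gadget}, \eqref{eq:vertex} and $DC=C$. It implies $\bar y_u\in F_C(v_u,s)$ for $s\in[0,1]$.

For $t,t'\in(-1,1)$, the expression
$$ w(t)^TDv(t')=(20-8t)t'^2+(64-40t)t' $$
is strictly increasing in $t'$, since its derivative exceeds $24-24t$. The smallest of the numbers $t(z)$ is $t(z^\circ)$. So the linear function $w_u^T(\cdot)$ has the unique minimum point $v_u$ on $K_\ell$, the unique minimum point $Dv_{z^\circ}$ on $DK_k$, and the unique minimum point $0$ on $C$. Thus $\bar y_u$ is a vertex of $K_\ell+DK_k+C\supseteq\PP$, and it has only one decomposition into these three summands. This proves (ii).
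\end{proof}

\begin{prop}\label{prop:hard}
For every $k\geq1$ one can compute, in time polynomial in $k$, a rational P-representation of a problem of the form \eqref{eq:address} with the following property. Given a program \eqref{eq:q} that works at all vertices of $\PP$, satisfiability of any 3-CNF formula in $k$ variables can be decided in time polynomial in $k$ and in the encoding length of the program.
\end{prop}
\begin{proof}
List all $\ell=O(k^3)$ clauses with at most three literals in $z_1,\dots,z_k$, including the empty clause. A vector $u\in\{0,1\}^\ell$ selects a formula $\phi_u$. We read a literal $\lambda$ as the affine function $z_i$ or $1-z_i$. Use \eqref{eq:address} with $k+1$ in place of $k$, and let $R$ be given by $s\in[0,1]$ and
$$ |s-z_1|\leq 1-z_{k+1}+\sum_{j=1}^\ell\min\bigl(\{u_j\}\cup\{1-\lambda(z)\mid\lambda\text{ occurs in clause }j\}\bigr). $$
For binary $u$ and $z$, the sum counts the clauses of $\phi_u$ that $z$ violates. So the inequality fails exactly when $z_{k+1}=1$, $z$ satisfies $\phi_u$, and $s\neq z_1$. In particular, $R$ is admissible in \eqref{eq:address}.

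Suppose that $\phi_u$ is satisfiable and that all satisfying assignments have the same first entry $\beta$. By Proposition \ref{prop:address}, $F_C(v_u,\beta)=v_u+DQ_{k+1}$, whereas $F_C(v_u,s)$ is a proper subset of this set for $s\neq\beta$. Hence every optimal solution of the program at $\bar y_u$ has $s=\beta$.

Given a formula $\phi_u$, we therefore solve the program at $\bar y_u$, a point with $O(\ell+k)$ bits. We set $z_1:=1$ if $s=1$, and $z_1:=0$ otherwise. This choice preserves satisfiability: either both values of $z_1$ extend to a satisfying assignment, or the previous paragraph applies. We simplify the formula, shift the indices of the variables down by one, and repeat. After $k$ rounds, the original formula is satisfiable if and only if no clause is left.
\end{proof}

We turn to the converse. Let \eqref{eq:p} be solvable and given by a rational P-representation of encoding length $L$. A rational number, vector or matrix is called \emph{short} if its encoding length is bounded by a polynomial in $L$ that does not depend on the instance. We use the standard size estimates of \cite[Chapter 10]{Sch}. They provide an H-representation $Ax+By\geq b$ with short integer rows, although $m$ may be exponential. By $\|\cdot\|$ we denote the maximum norm.

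Put $d:=q+1$. For $p=(y,\lambda)\in\R^q\times\R_+$ let
$$ X(p):=\{x\mid Ax+By\geq\lambda b\},\qquad\KK:=\{p\in\R^q\times\R_+\mid X(p)\neq\emptyset\}. $$
These sets are also described by the P-representation with $c$ replaced by $\lambda c$. For an integer $H\geq1$ let $\HH:=\{h\in\Z^d\mid\|h\|\leq H\}$. A \emph{cell} is a maximal set of points $p\in\R^d$ on which the signs of all $h^Tp$, $h\in\HH$, are constant.

The objective of \eqref{eq:lp} is a sum of exponentially many terms. The next result replaces it by a lexicographic order, which can be handled in the polynomial hierarchy $\PH$.

\begin{prop}\label{prop:select}
There are a map $f:\KK\to\R^n$ and a short integer $H$ with the following properties.
\begin{enumerate}[(i)]
\item For $\bar y\in\PP$, the point $x=f(\bar y,1)$ is a minimizer with $\bar y\in F_C(x)$.
\item The cone $\KK$ is a union of cells. On the closure of each of them, $f$ is linear and is given by a short matrix.
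\item From the P-representation and a rational $p\in\KK$, one can compute $f(p)$ in polynomial time with an oracle in $\PH$.
\end{enumerate}
\end{prop}
\begin{proof}
Fix a short bound on the entries of $B$. Let $\WW$ be the set of integer vectors within this bound that are nonnegative combinations of the rows of $B$. We order $\WW$ lexicographically. It contains the rows of $B$. Membership in $\WW$ is decidable in polynomial time, because the cone generated by these rows is dual to $\{y\mid\exists z:\ M_yy+M_zz\geq0\}$. For $w\in\WW$ and $x\in X(y,\lambda)$ let
$$ \sigma_w(x,\lambda):=\min\{w^Ty'\mid Ax+By'\geq\lambda b\}. $$
By duality, $\sigma_w$ is the maximum of the short linear functions $\mu^T(\lambda b-Ax)$, where $\mu$ runs through the vertices of $\{\mu\geq0\mid B^T\mu=w\}$.

Let $p=(y,\lambda)\in\KK$. Replacing $b$ by $\lambda b$ and $\bar y$ by $y$ in \eqref{eq:lp} does not change the dual feasible set, which is nonempty by \eqref{eq:loe}. Hence $\sum_i\sigma_{B_i}$ is bounded below on $X(p)$. On this set we also have $\sigma_{B_i}\leq B_iy$, so each $\sigma_{B_i}$ is bounded below. The same follows for every $\sigma_w$, since $w=B^T\mu$ with $\mu\geq0$ implies $\sigma_w\geq\sum_i\mu_i\sigma_{B_i}$. Consequently
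$$ \Lambda(x,\lambda):=\bigl((\sigma_w(x,\lambda))_{w\in\WW},\ |x_1|,\dots,|x_n|\bigr) $$
attains a lexicographic minimum on $X(p)$. The last $n$ entries make the minimum point unique. We call it $f(p)$.

(i) Let $x=f(\bar y,1)$ and suppose $F_C(x')\supsetneq F_C(x)$. Then $x'\in X(\bar y,1)$ and $\sigma_w(x',1)\leq\sigma_w(x,1)$ for all $w$. A point of $F_C(x')\setminus F_C(x)$ violates some inequality $B_iy\geq b_i-A_ix$, so strict inequality holds for $w=B_i^T$. This contradicts the choice of $x$.

(ii) Consider the polyhedral cone of all $(p,x,\omega)$ with $\lambda\geq0$, $x\in X(p)$ and $\omega\geq\Lambda(x,\lambda)$ componentwise. We describe it with one inequality for each linear piece of each entry of $\Lambda$. Call a point of the cone optimal if $x=f(p)$ and $\omega=\Lambda(x,\lambda)$. A point is optimal if and only if no direction $(0,x',\omega')$ with lexicographically negative $\omega'$ satisfies the inequalities that are tight at the point. This condition persists when more inequalities become tight. So the optimal points form a union of faces, and the graph of $f$ is a finite union of polyhedral cones. It follows that $f$ is piecewise linear and continuous.

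For fixed $p$, the optimal pair $(x,\omega)$ is unique. It is therefore a vertex of the fibre over $p$ and is determined by the tight inequalities. Eliminating $\omega$ leaves equations with short coefficients that determine $x$. By Cramer's rule, $f(p)=Up$ for some $U$ from a finite set of short matrices.

Choose $H$ so that $\HH$ contains the rows of a short integer H-representation of $\KK$, and a positive multiple of the difference of any two rows of such matrices. Then $\KK$ is a union of cells. On a cell, the linear functions given by two such rows agree everywhere or nowhere. Cells are connected and $f$ is continuous. So each coordinate of $f$ equals one of these functions on the whole cell, and hence on its closure.

(iii) By (ii), the encoding length of $f(p)$ is polynomial in that of the input. Thus $x=f(p)$ if and only if $x\in X(p)$ and no $x'\in X(p)$ within this length bound has a lexicographically smaller vector $\Lambda$. The latter comparison says that $x'$ is better at some index and equally good at all earlier ones. Indices are short, and each entry of $\Lambda$ is obtained from the P-representation by linear programming. Hence the graph of $f$ on rational points is in $\PH$, and $f(p)$ can be found bit by bit.
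\end{proof}

It remains to realize $f$ by a small linear program. For support functions of rational polytopes with short vertices and a polynomial-time optimization algorithm, a simulation theorem of this kind appears in \cite{VEF}. We need a version for nonconvex vector-valued maps. We prove it for completeness and claim no novelty for the principle. The proof borrows from point location in large arrangements \cite{Mey,FouKoi} and from the use of medians over shifted grids \cite{LuSheYanZha}. Recall that $\NP\subseteq\Ppoly$ implies $\PH\subseteq\Ppoly$, and that $\Poly=\NP$ implies $\PH=\Poly$, see \cite{AroBar}.

\begin{prop}\label{prop:sim}
If $\NP\subseteq\Ppoly$, there is a linear program of encoding length polynomial in $L$, with $p$ entering the right-hand side linearly, such that for every $p\in\KK$ optimal solutions exist and all have $x$-part $f(p)$. If $\Poly=\NP$, the program can be computed in polynomial time.
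\end{prop}
\begin{proof}
\emph{Step 1: chains.} We build a chain of polynomially many short linear programs. The right-hand side of each depends linearly on $p$ and on the outputs of its predecessors. For the inputs that occur, each program is solvable and has unique outputs. Linear combinations and maxima can be computed in this way. So can minima, norms, medians, and the componentwise truncation $\clip(a,\gamma)$ of a vector $a$ to $[-\gamma,\gamma]$.

To merge a chain, collect all constraints and minimize the objectives lexicographically. For an integer constraint matrix and integer objectives $c_1,\dots,c_k$, this is equivalent to minimizing $\sum_j\Theta^{k-j}c_j$, for every right-hand side. It suffices that $\Theta$ is at least $3\max_j\|c_j\|_1$ times the largest absolute subdeterminant of the matrix \cite[Lemma 6]{SugCar}. So the weights are short.

\emph{Step 2: bits.} Let $s:=\|p\|$ and represent the bits $0,1$ by $0,s$. The operations $\min$, $\max$ and $\beta\mapsto s-\beta$ simulate Boolean circuits and keep all values in $[0,s]$.

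Let a real number $\alpha$ with $|\alpha|\leq Ms$ be given, where $M$ is a short constant. Its product with a nonnegative integer having bits $\beta_i$ is $\sum_i2^i\clip(\alpha,M\beta_i)$. Its quotient $\zeta$ by a positive integer having bits $\beta_i$ is determined by the constraints
$$ |\zeta|\leq|\alpha|,\qquad|\zeta_i|\leq M\beta_i,\qquad|\zeta-\zeta_i|\leq M(s-\beta_i),\qquad\sum_i2^i\zeta_i=\alpha, $$
where $|\alpha|$ is computed beforehand. Hence a short rational matrix given by bits can be applied to a real vector of norm at most $Ms$. If the vector is zero, the result is zero for arbitrary $\beta_i\in[0,s]$.

Next we round $p/s$ for $p\neq0$. Fix a precision $T$, let $J:=2d+1$, and let $\nu\in\{0,\dots,J-1\}$. For a coordinate $i$, start with $\alpha:=2^T(p_i+s)+\nu s/J$. For $j=T+1,\dots,0$ perform
$$ \beta_j:=\min\{s,\max\{0,J(\alpha-2^js)+s\}\},\qquad\alpha:=\alpha-2^j\beta_j. $$
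If the initial $\alpha/s$ has fractional part at most $1-1/J$, the $\beta_j$ are the binary digits of its integer part. For each coordinate this condition fails for at most one $\nu$. So at least $d+1$ shifts $\nu$ are \emph{good} for all coordinates, and each of them provides the bits of a point $\tilde p$ with $\|\tilde p-p/s\|<2^{-T}$. We run a given circuit for all $J$ shifts and take the median of each output. If the good shifts agree on an output, the median is their common value.

\emph{Step 3: an invariant.} Choose a short integer $\Delta\geq dH+1$ such that every cell contains an integer point of norm at most $\Delta$, and such that
\begin{equation}\label{eq:dist}
 \|p-\Pi p\|\leq\Delta\max_{h\in S}|h^Tp|
\end{equation}
whenever $S\subseteq\HH$ and $\Pi$ is the orthogonal projector onto $S^\perp$. This is possible by Cramer's rule. Note that $|h^Tp|\leq(\Delta-1)\|p\|$ for $h\in\HH$, and that $\Pi$ and $I-\Pi$ have operator norm at most $d\leq\Delta-1$. Put
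$$ \HH(p,\theta):=\{h\in\HH\mid|h^Tp|<\theta\|p\|\},\qquad\eta_0:=\frac1\Delta,\qquad\eta_j:=\frac{\eta_{j-1}}{36\Delta^7}, $$
and consider the property
\begin{equation}\tag{I$_j$}
 p=0\quad\text{or}\quad\rank\HH(p,\eta_j)<d-j.
\end{equation}
By \eqref{eq:dist}, every $p$ satisfies (I$_0$). Only $p=0$ satisfies (I$_d$). For $j=1,\dots,d$ we construct a chain that maps a point $p\in\KK$ with (I$_{j-1}$) to a point $p'\in\KK$ with (I$_j$) and also outputs $f(p)-f(p')$. Since $f(0)=0$, the sum of these $d$ outputs is the value of $f$ at the initial point.

\emph{Step 4: the $j$-th stage.} For $p=0$, all values computed below are zero. Let $p\neq0$ satisfy (I$_{j-1}$), and put $\eta:=\eta_{j-1}$ and $\varepsilon:=\eta/(12\Delta^2)$. Call $p$ \emph{$\theta$-close} if $\rank\HH(p,\theta)\geq d-j$.

Suppose for the moment that $p$ is $3\varepsilon$-close. Then $\HH(p,3\varepsilon)$ and $\HH(p,\eta)$ both have rank $d-j$ and have the same orthogonal complement $E$. Let $\Pi$ project orthogonally onto $E$, and let $e:=\|p-\Pi p\|$. By \eqref{eq:dist}, $e\leq3\varepsilon\Delta s$. So for $h\in\HH$,
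\begin{equation}\label{eq:gap}
 |h^T(p-\Pi p)|\leq\eta s/4,\qquad\text{and}\qquad|h^Tp|\geq\eta s\ \text{ if }h\notin E^\perp.
\end{equation}
Hence $\Pi p$ lies in the cell $Z_0$ that has sign zero for $h\in E^\perp$ and the sign of $h^Tp$ for all other $h$. This cell spans $E$ and lies in the closure of the cell $Z$ of $p$. We attach three short objects to it:
\begin{itemize}
\item its lexicographically first integer point $g$ of norm at most $\Delta$;
\item the projector $\Pi$;
\item the matrix $V$ that agrees with $f$ on $Z_0$ and vanishes on $E^\perp$.
\end{itemize}
The $i$-th column of $V$ is $\Delta(f(g+\Pi_i/\Delta)-f(g))$, where $\Pi_i$ is the $i$-th column of $\Pi$.

Choose $T$ with $2^{-T}\Delta\leq\varepsilon$. We use a circuit that, on input $\tilde p$, does two things. It outputs a flag, which is $1$ if and only if $\{h\in\HH\mid|h^T\tilde p|<2\varepsilon\}$ has rank at least $d-j$. It also outputs fixed-length canonical encodings of $g,\Pi,V$ for the cell that has sign zero where $|h^T\tilde p|<\eta/2$ and the sign of $h^T\tilde p$ elsewhere. It outputs zeros instead if there is no such cell in $\KK$. By Proposition \ref{prop:select}(iii), this function is computable in polynomial time with an oracle in $\PH$. So a circuit of polynomial size exists.

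Let $\gamma\in[0,s]$ be the median of the flags. For good shifts we have $|h^T\tilde p-h^Tp/s|\leq\varepsilon$. Thus $\gamma=s$ if $p$ is $\varepsilon$-close, and $\gamma=0$ if $p$ is not $3\varepsilon$-close. If $p$ is $3\varepsilon$-close, \eqref{eq:gap} shows that all good shifts identify $Z_0$, so the medians are the exact bits of $g,\Pi,V$. The chain now computes
$$ a:=\Pi\clip(p,\gamma),\qquad p':=p-a+\Delta\min\{\|a\|,\|p-a\|\}\,g, $$
and outputs $p'$ and $V(p-p')$.

\emph{Step 5: correctness.} If $p$ is not $3\varepsilon$-close, then $\gamma=0$ and all products vanish, whatever the bits are. So $p'=p$, and (I$_j$) holds because $\eta_j\leq3\varepsilon$.

Let $p$ be $3\varepsilon$-close. Then $p-p'\in E$, so $h^Tp'=h^Tp$ for $h\in E^\perp$. Let $h\in\HH\setminus E^\perp$, say with $h^Tp>0$. Then $h^Tg\geq1$. If $\|a\|\leq\|p-a\|$, we get $h^Tp'\geq h^Tp$. Otherwise we get $h^Tp'\geq\|p-a\|$. We have $h^Tp\geq\eta s\geq e$. We also have $\|p-a\|\geq e/\Delta$, because $p-\Pi p=(I-\Pi)(p-a)$. In both cases,
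\begin{equation}\label{eq:far}
 h^Tp'\geq e/\Delta.
\end{equation}
Therefore $p'$ lies in the closure of $Z$. There $f$ is given by a linear map that coincides with $V$ on $E$. Hence $p'\in\KK$ and $f(p)-f(p')=V(p-p')$.

If $p$ is $\varepsilon$-close, then $a=\Pi p$ and $\|p'\|\leq2\Delta^2e$. If not, some $h\in\HH\cap E^\perp$ has $|h^Tp|\geq\varepsilon s$. Then $\varepsilon s\leq\Delta e$, and $\|p'\|\leq3\Delta^3s\leq3\Delta^4e/\varepsilon$. As $\eta_j=\varepsilon/(3\Delta^5)$, both cases give $\eta_j\|p'\|\leq e/\Delta$.

Suppose $p'\neq0$, so that $e>0$. By \eqref{eq:far}, $\HH(p',\eta_j)$ is contained in $E^\perp$, and its elements satisfy $|h^Tp|=|h^Tp'|<e/\Delta$. By \eqref{eq:dist}, they cannot span $E^\perp$. This is (I$_j$).

All constants are short and can be taken as explicit functions of $L$, $d$ and $j$. If $\Poly=\NP$, the circuits can be generated in polynomial time as well.
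\end{proof}

\begin{thm}\label{thm:general}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item $\NP\subseteq\Ppoly$.
\item For every solvable problem \eqref{eq:p} with a rational P-representation of encoding length $L$, some program \eqref{eq:q} of encoding length polynomial in $L$ works at all $\bar y\in\PP$.
\item For every feasible bounded problem with $n=3$, $q=2$, $C=\R^2_+$ and a rational P-representation of encoding length $L$, some program \eqref{eq:q} of encoding length polynomial in $L$ works at all vertices of $\PP$.
\end{enumerate}
The equivalence remains true if (i) is replaced by $\Poly=\NP$ and the programs in (ii) and (iii) must be computable in polynomial time.
\end{thm}
\begin{proof}
(i) $\Rightarrow$ (ii): Apply Propositions \ref{prop:select} and \ref{prop:sim} with $p=(\bar y,1)$.

(ii) $\Rightarrow$ (iii): Feasible bounded problems are solvable.

(iii) $\Rightarrow$ (i): The programs for the instances of Proposition \ref{prop:hard} are polynomial advice for 3-SAT. If they can be computed in polynomial time, then 3-SAT is in $\Poly$.
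\end{proof}

The bounds of Sections \ref{sec:sample} and \ref{sec:value} exploit ties between minimizers. Our last example shows that ties are not the only obstruction. If the objective is linear and independent of $\bar y$, as in \eqref{eq:lp}, exponentially many copies can be necessary even at parameters for which the required minimizer is unique.

\begin{ex}
In \eqref{eq:address} let $k=\ell+1$, and let $R$ be given by $s\in[0,1]$ and
$$ 1-s\leq1-z_{\ell+1}+\sum_{i=1}^\ell\min\{u_i+z_i,\ 2-u_i-z_i\}. $$
The problem has a P-representation of length $O(\ell)$. For binary $u$ and $z$, the inequality fails exactly when $z=(u,1)$ and $s<1$. By Proposition \ref{prop:address}, $F_C(v_u,1)=v_u+DQ_k$, and for $s\in[0,1)$ the set $F_C(v_u,s)$ misses exactly one vertex of this polygon. So $(v_u,1)$ is the only minimizer whose value contains $\bar y_u$.

Consider a sampling program with a fixed objective $\sum_{i=1}^\kappa(w^i)^Ty^i$ that works at all vertices of $\PP$. For each $i$ there is at most one $u$ such that $Dv_{(u,1)}$ is the only vertex of $DQ_k$ minimizing $(w^i)^Ty$. If $\kappa<2^\ell$, some $u$ arises from no $i$. At $\bar y_u$, the optimal value is then also attained with $x=(v_u,0)$, which is not a minimizer. Hence $\kappa\geq2^\ell$.
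\end{ex}

\end{document}
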